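# Concurrent Hotelling Deflation: Gap-Free for Two Vectors, exp(Θ(√(k log k))) Rounds for k

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delayed momentum power method (DMPower) estimates a second eigenvalue by deflating with a power iterate that has not yet converged. We ask how deep this scheme can be stacked: if $k$ vectors run at once, each deflated by the current values of its predecessors, how many rounds are needed? We show that the scheme is exactly simultaneous iteration with an over-relaxed Gram–Schmidt step. For two vectors, this gives relative error $O(\log(d)/t)$ after $t$ rounds, with no dependence on eigengaps or conditioning. For $k$ vectors, the same rate holds after a burn-in that does not depend on eigengaps. When the dimension and the condition number $\kappa$ are polynomial in $k$, the worst-case burn-in from a random start is $\exp(\Theta(\sqrt{k\log k}))$. For fixed $k\ge3$ it is $\kappa^{1/2+o(1)}$. Changing one scalar in the update removes both effects.

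## 1 Introduction

Hotelling deflation finds further eigenvectors of a matrix $A\in\mathbb R^{d\times d}$ by subtracting the eigenpairs already found. Usually one waits for each pair to converge before subtracting it. Rabbani, Jain, Rajkumar and Huang (2021) do not wait. The first phase of their DMPower repeats

$$q\leftarrow \frac{Aq}{\|Aq\|},\qquad w\leftarrow\frac{(A-\nu qq^\top)w}{\|(A-\nu qq^\top)w\|},\qquad \nu=q^\top Aq,$$

and uses $w^\top Aw\approx\lambda_2$ to set a momentum coefficient. They treat the error in $q$ as noise, so their bound grows with both $1/(\lambda_1-\lambda_2)$ and $1/(\lambda_2-\lambda_3)$.

The same update can carry a third vector, deflated by the first two, and so on. We call the resulting algorithm *concurrent deflation*.

**The Cost of Not Waiting.** An unconverged vector causes no error at all in the subspaces being computed. It affects only the bases chosen for them. This is harmless for two vectors, but for many vectors the basis can collapse and stay collapsed for a long time.

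**Theorem 1 (Informal).** *From a Gaussian start, concurrent deflation with two vectors estimates $\lambda_1$ and $\lambda_2$ to relative error $\epsilon$ in $O(\epsilon^{-1}\log d)$ rounds. With $k$ vectors, over matrices whose dimension and condition number are bounded by a fixed large power of $k$, the worst-case number of rounds needed for constant accuracy is $\exp(\Theta(\sqrt{k\log k}))$.*

**Summary of Contributions.** (1) We give an exact description of concurrent deflation (Theorem 2). (2) We remove both eigengaps from the guarantee for DMPower's estimate of $\lambda_2$ (Theorem 3). (3) We prove a gap-free guarantee for every $k$ (Theorem 4), to our knowledge the first for Hotelling deflation with moving vectors. (4) We prove matching lower bounds (Theorem 5). The superpolynomial one is our main technical result.

## 2 Related Works

**Sequential Deflation.** Liao et al. (2024) bound error propagation in the method of Hotelling (1933), assuming positive eigengaps. Gap-free guarantees are known for deflation by orthogonal projection (Allen-Zhu and Li, 2016; Jambulapati et al., 2024). In these works a vector is frozen before it is used.

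**Parallel Deflation.** Rabbani et al. (2021) analyze two moving vectors through the noisy power method of Hardt and Price (2014). The closest work on $k$ moving vectors is by Liao, Su and Kyrillidis (2025), following EigenGame (Gemp et al., 2021). They use the same deflation weights as we do, but deflate with the previous round's vectors. Their theorem needs eigengaps, and its burn-in is at least of order $k^2/\Delta$ when the local solver contracts by $1-\Delta$. Our results concern current-round vectors, as in DMPower, and we make no claim about their variant.

**Block Iterations.** It is classical that deflating concurrently by *projection* is simultaneous iteration (Golub and Van Loan, 2013), which has gap-free guarantees (Musco and Musco, 2015). Lemma 7 below is a routine estimate of that kind. The repair in Section 4.3 is Schur complement deflation (Mackey, 2008). What is new is the analysis of the non-orthogonal basis produced by Rayleigh quotient weights.

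## 3 Concurrent Deflation as Over-Relaxed Gram–Schmidt

**Problem Setup.** Let $A$ be symmetric PSD with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_i$. Fix $k\ge2$ with $\lambda_k>0$, and put $\kappa=\lambda_1/\lambda_k$. Arithmetic is exact.

> **Algorithm 1 (Concurrent Deflation).** Draw independent $y_i(0)=g_i\sim N(0,I_d)$. In round $t=1,2,\dots$, for $i=1,\dots,k$ in order, set
> $$B_i(t)=A-\sum_{l<i}\nu_l(t)\,w_l(t)w_l(t)^\top,\qquad y_i(t)=B_i(t)\,y_i(t-1),$$
> where $w_i=y_i/\|y_i\|$ and $\nu_i=w_i^\top Aw_i$.

For $k=2$ this is the pre-momentum phase of DMPower. We measure accuracy by

$$\mathrm{err}(t)=\max\Big\{\max_i\big|\nu_i(t)/\lambda_i-1\big|,\ \max_{i\ne j}|w_i(t)^\top w_j(t)|\Big\}.$$

The first round annihilates all components in $\ker A$. We may therefore restrict to the range of $A$ and assume $A\succ0$.

**Theorem 2 (Exact Form).** *Almost surely, $y_1(t),\dots,y_i(t)$ is a basis of $A^t\operatorname{span}(g_1,\dots,g_i)$ for all $i$ and $t$. Moreover, the unit vectors $z_i\propto A^{-1/2}w_i$ satisfy*

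$$z_i(t)\ \propto\ \Big(I-\sum_{l<i}\omega_l(t)\,z_l(t)z_l(t)^\top\Big)Az_i(t-1),\qquad \omega_l=\frac{\|Az_l\|^2}{(z_l^\top Az_l)^2}\ge1.$$

*Proof.* The difference $y_i(t)-Ay_i(t-1)$ is a combination of $y_1(t),\dots,y_{i-1}(t)$. By induction, $y_i(t)-A^tg_i\in A^t\operatorname{span}(g_1,\dots,g_{i-1})$, which gives the first claim. The second follows from $\nu_lw_lw_l^\top=\omega_lA^{1/2}z_lz_l^\top A^{1/2}$. ∎

If every $\omega_l$ were $1$, this would be simultaneous iteration with classical Gram–Schmidt. The excess $\omega_l-1=\tan^2\angle(z_l,Az_l)$ is of second order in the residual of $z_l$.

## 4 Convergence Analysis

Fix $\delta\in(0,1)$ and let $L=2\log(2d^3/\delta)$. The letter $C$ denotes absolute constants.

### 4.1 Upper Bounds

**Theorem 3 (Two Vectors).** *Let $k=2$. With probability at least $1-\delta$, $\mathrm{err}(t)\le CL/t$ for all $t\ge CL$.*

*Remark 1:* DMPower therefore locates $\lambda_2$ to within $(\lambda_1-\lambda_2)/2$ after $O(L\lambda_1/(\lambda_1-\lambda_2))$ rounds, even when $\lambda_2=\lambda_3$.

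**Theorem 4 ($k$ Vectors).** *With probability at least $1-\delta$ the following hold.*

*(a) $\mathrm{err}(t)\le CL/t$ for all $t\ge L\sqrt\kappa\,\exp\big(C\sqrt{k\log(k\kappa)}\big)$.*

*(b) Suppose $\lambda_{i+1}\le(1-\Delta)\lambda_i$ for all $i\le k$, where $0<\Delta\le1/2$ and $\lambda_{d+1}=0$. For $\epsilon\in(0,1)$, we have $\sin\angle(w_i(t),v_i)\le\epsilon$ for all $i\le k$ and all $t\ge C\Delta^{-1}\big(L+k\log(k\kappa)+\log(1/\epsilon)\big)$.*

**Proof Sketch.** We track the tilt of $z_i$ away from the true Gram–Schmidt vector. After $t$ rounds it is at most about $(k\kappa)^t$. Once the earlier tilts are small, it shrinks by a factor polynomial in $t$ per round. Each new vector therefore increases $\log t$ by about $\log(k\kappa)/\log t$, and summing over $k$ vectors gives the square root. The proofs are in Appendix C.

### 4.2 Lower Bounds

**Theorem 5 (Necessity of the Burn-in).**

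*(a) For each $k\ge3$ there is $c_k>0$ such that the following holds for all large $\kappa$. There is a $k\times k$ matrix of condition number $\kappa$ for which, with probability at least $0.99$, $\nu_3(t)\ge\kappa\lambda_3/2$ for all $1\le t\le c_k\sqrt\kappa$.*

*(b) There are $k\times k$ matrices with $\kappa\le k^C$ for which, with probability $1-o(1)$ as $k\to\infty$, every round $1\le t\le\exp\big(\tfrac1{50}\sqrt{k\log k}\big)$ satisfies*

$$\nu_k(t)\ge1.9\,\lambda_k\qquad\text{and}\qquad|w_i(t)^\top w_j(t)|\ge0.99\quad\text{for all }i,j\ge k/4.$$

*Remark 2:* Part (b) is asymptotic, and its constants are not optimized. The merged vectors in its proof agree far beyond machine precision, so it does not predict the behavior of floating-point runs.

**Proof Sketch.** The proof has two phases and is given in Appendix D.

*Capture phase:* Two large, close eigenvalues make the deflation overshoot. The resulting negative eigenvalues capture $w_3$, and all later vectors merge with it.

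*Release phase:* Merged vectors then separate one at a time. The vector $j$ places behind the leader has the same direction subtracted $j$ times, which pulls it closer to its neighbor by a factor of about $j$ per round. The longer a vector waits, the longer it takes to separate.

### 4.3 Removing the Burn-in

**Proposition 6.** *In the definition of $B_i(t)$, replace the weight $\nu_l(t)$ by $\|y_l(t)\|^2/\big(y_l(t)^\top y_l(t-1)\big)$. Then, for every $k$ and $\kappa$, with probability at least $1-\delta$, $\mathrm{err}(t)\le CL/t$ for all $t\ge CL$.*

On the matrices of Theorem 5(b), this variant reaches constant accuracy in $O(\log k)$ rounds. It computes the same subspaces as Algorithm 1 in every round.

## 5 Conclusion

Deflating before convergence is safe at the depth used by DMPower and needs no eigengap there. At depth three it can cost about $\sqrt\kappa$ rounds, and at depth $k$ it can cost $\exp(\Theta(\sqrt{k\log k}))$. Both costs come from the Rayleigh quotient weight. We leave open whether superpolynomial delay occurs with bounded $\kappa$, and whether $\kappa$ is needed inside the exponent of Theorem 4(a).

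## Appendix A. Preliminaries

By rotation invariance, take $A$ diagonal. Let $F_i(t)=A^{t-1/2}\operatorname{span}(g_1,\dots,g_i)$, with orthogonal projector $P_i(t)$. Let $u_i(t)$ be the Gram–Schmidt vectors of the $A^{t-1/2}g_i$, and put $h_i(t)=u_i(t)^\top A^{t-1/2}g_i>0$ and $r_i(t)=h_i(t)/h_i(t-1)$. By the proof of Theorem 2, there are $\rho_i(t),p_i(t)\in F_{i-1}(t)$ with

$$Au_i(t-1)=r_i(t)u_i(t)+\rho_i(t),\qquad A^{-1/2}y_i(t)=h_i(t)\big(u_i(t)+p_i(t)\big).\tag{1}$$

The *tilt* is $\tau_i=\|p_i\|$. Note that $\tau_1=0$ and $\|z_i-u_i\|\le\tau_i$. The symmetric matrix $E_i=\sum_{l<i}\omega_lz_lz_l^\top-P_{i-1}$ has range in $F_{i-1}$, and Theorem 2 gives

$$B_i=A^{1/2}(I-P_{i-1}-E_i)A^{1/2},\qquad p_i(t)=-\frac{E_i(t)\big(\rho_i(t)+Ap_i(t-1)\big)}{r_i(t)}.\tag{2}$$

We always have $\|B_i\|\le k\lambda_1$.

Let $G=[g_1,\dots,g_k]$, with leading $i\times i$ blocks $G_{[i]}$. For $K\ge4d^6$, let $\mathcal E$ be the event that $\|G\|$ and all the $\|G_{[i]}^{-1}\|$ are at most $\sqrt K$. Each row of $G_{[i]}^{-1}$ has norm distributed as $1/|N(0,1)|$, so

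$$\Pr(\mathcal E^c)\le dk/K+\sum_{i\le k}i^{3/2}/\sqrt K\le2d^3/\sqrt K.$$

We write $L=\log K$ and work on $\mathcal E$ throughout. The upper bounds use $K=(2d^3/\delta)^2$.

**Lemma 7.** *Let $s>0$ and $t\ge1$.*

*(a) Unit vectors $x\in A^s\operatorname{span}(g_1,\dots,g_i)$ satisfy $|x_j|\le K(\lambda_j/\lambda_i)^s$. Unit vectors $x\perp A^s\operatorname{span}(g_1,\dots,g_{i-1})$ satisfy $|x_j|\le K(\lambda_i/\lambda_j)^s$.*

*(b) $K^{-1/2}\le h_i(t)/\lambda_i^{t-1/2}\le K^2$.*

*(c) $\|(A-\lambda_i)u_i(t)\|\le C\lambda_iL/t$ for $t\ge L$.*

*(d) $\tau_i(t)\le K^2\|y_i(t)\|/\lambda_i^t\le K^3(k\lambda_1/\lambda_i)^t$.*

*Proof.* (a) Split $A=A_\le\oplus A_>$ after coordinate $i$. The subspace is the graph of $A_>^s\Gamma A_\le^{-s}$ for a matrix with $\|\Gamma\|\le K$. Its orthogonal complement is given by $x_\le=-A_\le^{-s}\Gamma^\top A_>^sx_>$. Apply these descriptions with $i$ and $i-1$ respectively. For the remaining coordinates the bounds are trivial.

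(b) If $c_i=1$, then $\|A^{t-1/2}\sum_{l\le i}c_lg_l\|\ge\lambda_i^{t-1/2}\|G_{[i]}c\|\ge\lambda_i^{t-1/2}/\sqrt K$. For the upper bound, apply (a) to $h_i\le\|A^{t-1/2}u_i\|\,\|g_i\|$.

(c) Put $x=|\log(\lambda_j/\lambda_i)|$, so that $|\lambda_j/\lambda_i-1|\le xe^x$. The coordinates of $(A/\lambda_i-I)u_i$ with $x\le4L/t$ have total norm $O(L/t)$. By (a), each other coordinate is at most $Kxe^{-tx/2}\le4L/(tK)$.

(d) By (a) with $s=t$, $\|A^{-1/2}y_i\|\le K^{3/2}\lambda_i^{-1/2}\|y_i\|$. Now use (1), (b) and $\|B_i\|\le k\lambda_1$. ∎

**Lemma 8.** *Suppose $\tau_i\le\epsilon\le1/2$ and $\|(A-\lambda_i)z_i\|\le\epsilon\lambda_i$ for all $i\le n$. Then $\omega_i-1\le4\epsilon^2$, $\nu_i=(1+O(\epsilon))\lambda_i$, and $|w_i^\top w_j|=O(\epsilon)$ for distinct $i,j\le n$.*

*Proof.* The number $m_i=z_i^\top Az_i$ is within $\epsilon\lambda_i$ of $\lambda_i$. We have $\omega_i-1=\min_c\|(A-c)z_i\|^2/m_i^2$ and $\nu_i=\omega_im_i$. For $i<j$, $w_i^\top w_j=z_i^\top Az_j/\sqrt{m_im_j}$, and $|z_i^\top Az_j|\le\lambda_j(|z_i^\top z_j|+\epsilon)\le3\epsilon\lambda_j$. ∎

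## Appendix B. Contraction of the Tilt

Call round $t$ *$(\eta,n)$-regular* if $\|(A/\lambda_i-I)u_i(t')\|\le\eta/(3n)$ for all $i\le n$ and $t'\in\{t-1,t\}$. Call vector $i$ *aligned* if $\tau_i\le16\eta^3$.

**Lemma 9.** *Let round $t$ be $(\eta,n)$-regular with $\eta\le1$, and let $i\le n\le k$.*

*(a) $r_i(t)\ge\lambda_i/2$ and $\|\rho_i(t)\|\le\eta\lambda_i$.*

*(b) Suppose also that $\eta\le\sqrt{\lambda_n/\lambda_1}/(32k)$. Then aligned vectors among the first $n$ satisfy the hypotheses of Lemma 8 with $\epsilon=\eta/2$. If vectors $1,\dots,i-1$ are aligned in round $t$, then*

$$\|E_i(t)\|\le2\eta^2,\qquad\tau_i(t)\le4\eta^3+4(\lambda_1/\lambda_i)\,\eta^2\,\tau_i(t-1).$$

*Proof.* (a) Let $U$ and $N$ have columns $u_l(t-1)$ and $N_l=(A/\lambda_l-I)u_l(t-1)$ for $l\le i$. Since $\|N\|\le\eta/3$, the least singular value of $U+N$ is at least $1/2$. This bounds $r_i/\lambda_i$, which is the distance from the last column to the span of the others. A unit $x\in F_{i-1}(t)$ equals $(U+N)c$ with $c_i=0$ and $\|c\|\le2$. Hence

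$$x^\top Au_i(t-1)/\lambda_i=(Nc)^\top u_i(t-1)+x^\top N_i\le\eta.$$

(b) An aligned vector has $\|(A-\lambda_l)z_l\|\le\eta\lambda_l/3+16\lambda_1\eta^3\le\eta\lambda_l/2$, so $\omega_l-1\le\eta^2$. Writing

$$E_i=\sum_{l<i}(\omega_l-1)u_lu_l^\top+\sum_{l<i}\omega_l(z_lz_l^\top-u_lu_l^\top)$$

gives $\|E_i\|\le\eta^2+32k\eta^3\le2\eta^2$. Now apply (2) and (a). ∎

## Appendix C. Proofs of the Upper Bounds

**Proof of Theorem 4.** Put $\ell=\log(k\kappa)$.

(a) Let $\eta(t)=C_0kL/t$ and $T_0=32C_0k^2L\sqrt\kappa$, with $C_0$ a large constant. By Lemma 7(c), Lemma 9 applies with $n=k$ and $\eta=\eta(t)$ in every round $t\ge T_0$.

Suppose vectors $1,\dots,i-1$ are aligned in all rounds $t\ge s$, where $s>T_0$. Then $X(t)=\tau_i(t)/\eta(t)^3$ satisfies $X(t)\le4+qX(t-1)$ for $t>s$, with $q=T_0/(2s)\le1/2$. Therefore

$$X(t)-8\le q\,\big(X(t-1)-8\big).\tag{3}$$

Lemma 7(d) gives $\log X(s)\le Cs\ell$. So vector $i$ is aligned in every round from $s+\lceil Cs\ell/\log(s/T_0)\rceil$ on.

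Start from $t_1=\lceil T_0e^{\sqrt{k\ell}}\rceil$ and define $t_2,\dots,t_k$ by this rule. The numbers $x_i=\log(t_i/T_0)$ satisfy

$$x_i\le x_{i-1}+C\ell/x_{i-1}\le x_{i-1}+C\sqrt{\ell/k},$$

so $x_k=O(\sqrt{k\ell})$. For $t\ge t_k$, all tilts satisfy $\kappa\tau_i\le16\kappa\eta^3\le\eta/k=O(L/t)$. Lemmas 7(c) and 8 give $\mathrm{err}(t)=O(L/t)$.

(b) By Lemma 7(a), we may instead take $\eta(t)=9k\kappa K^2(1-\Delta)^t$. For $s\ge C(L+\ell)/\Delta$, Lemma 9 applies and (3) holds with $q=e^{-\Delta s}/2$. We still have $\log X(s)\le Cs\ell$, so each vector needs $O(\ell/\Delta)$ further rounds to align. Once all are aligned, $z_i$ is within $O(\eta)$ of $\pm v_i$, and so $w_i$ is within $O(\sqrt\kappa\,\eta)$ of $\pm v_i$. ∎

**Proof of Theorem 3.** If $\kappa\le2$, use Theorem 4(a). Otherwise take $s=\lceil CL\rceil$ with $C$ large. For $t\ge s$, Lemmas 7(a) and 8 give

$$\|E_2(t)\|=\omega_1(t)-1\le4K^3\kappa^{1-2t}\le\kappa^{-3t/2}.$$

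By Lemma 7(c), Lemma 9(a) and (2), $\tau_2(t)\le\kappa^{-t}\max\{1,\tau_2(t-1)\}$. Lemma 7(d) gives $\tau_2(s)\le\kappa^{3s}$, so $\tau_2(t)\le\kappa^{-t}$ for all $t\ge s+4$. Then $\kappa\tau_2(t)\le L/t$, and Lemmas 7(c) and 8 finish the proof. ∎

**Proof of Proposition 6.** Equation (1) does not depend on the weights. Suppose $B_i(t)=A^{1/2}(I-P_{i-1}(t))A^{1/2}$, as holds for $i=1$. Then $y_i(t)=h_iA^{1/2}u_i$ and $y_i(t)^\top y_i(t-1)=h_i^2$. The term subtracted next is thus $A^{1/2}u_iu_i^\top A^{1/2}$, and the same formula holds for $B_{i+1}(t)$. All tilts vanish for $t\ge1$, so Lemmas 7(c) and 8 apply. ∎

## Appendix D. Proof of Theorem 5

In this appendix $\kappa$ denotes $\lambda_1/\lambda_3$, and

$$A=\operatorname{diag}\big(\kappa,(1-\alpha)\kappa\big)\oplus A',$$

where $A'$ has spectrum in $[1/2,1]$ and top eigenvalue $1$. We assume

$$\alpha\le K^{-C_1},\qquad H:=\log(\kappa\alpha^2)\ge C_1L,$$

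for a large absolute constant $C_1$. Terms $o(1)$ vanish as $K\to\infty$, uniformly in $t$. The constants in $O(L)$ do not depend on $C_1$. Angles are taken between lines.

### D.1 Capture of the Third Vector

**Lemma 10.** *For large $K$, with probability at least $1-3d^3/\sqrt K$, the event $\mathcal E$ holds and there is $t_0\in[0.9H/\alpha,\,1.1H/\alpha]$ such that:*

*(a) for $1\le t\le t_0$, $\nu_3(t)\ge\kappa/2$ and $\|B_3(t)\|\le7K\kappa\alpha^2$;*

*(b) for $2\le t\le t_0$, $|w_3(t)^\top w_3(t-1)|=1-o(1)$;*

*(c) $\tau_3(t_0)\le\kappa^2$;*

*(d) for $t\ge t_0-1$ and $i=1,2$, both $\tau_i(t)$ and $\|(A/\lambda_i-I)u_i(t)\|$ are at most $1/(K\sqrt\kappa)$.*

*Proof.* In addition to $\mathcal E$, assume that $|G_{21}|\ge K^{-1/2}$ and that $\|E_3(1)A^{1/2}g_3\|\ge\|E_3(1)A^{1/2}\|/\sqrt K$. Each fails with probability at most $K^{-1/2}$, since $E_3(1)$ is independent of $g_3$.

*The first two vectors.* Let $V=\operatorname{span}(v_1,v_2)$. Define $\tan\varphi_t=(1-\alpha)^{t-1/2}|G_{21}/G_{11}|$ and $\xi_t=\alpha\sin\varphi_t\cos\varphi_t$. Then

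$$\frac{\alpha(1-\alpha)^t}{2K}\le\xi_t\le\alpha\sin\varphi_t\le2K\alpha(1-\alpha)^t.\tag{4}$$

By Lemma 7(a), unit vectors of $F_2(t)$ lie within $K^{3/2}(2/\kappa)^{t-1/2}=o(\xi_t)$ of $V$. Up to signs of coordinates, $u_1(t)$ and $u_2(t)$ are therefore within $o(\xi_t)$ of the vectors $(\cos\varphi_t,\sin\varphi_t)$ and $(-\sin\varphi_t,\cos\varphi_t)$ in $V$. Both planar vectors have $\tan\angle(z,Az)=(1+o(1))\xi_t$. The map $z\mapsto\angle(z,Az)$ is $O(1)$-Lipschitz near the unit circle of $V$. Hence $\|E_2(t)\|=\omega_1(t)-1=(1+o(1))\xi_t^2$.

In round 1, $\tau_2(1)=\|E_2(1)A^{1/2}g_2\|/h_2(1)\le4K\xi_1^2$. Later rounds are $(O(\alpha),2)$-regular. So (2) and Lemma 9(a) give, by induction,

$$\tau_2(t)\le C\xi_t^2\big(\alpha+\tau_2(t-1)\big)=O(\alpha\xi_t^2)\qquad(t\ge2).$$

In all rounds $\tau_2=o(\xi_t)$, and hence $\omega_2-1=(1+o(1))\xi_t^2$. It follows that

$$\|E_3(t)-\xi_t^2P_2(t)\|=o(\xi_t^2)\quad(t\ge2),\qquad\xi_1^2/2\le\|E_3(1)\|\le6K\xi_1^2,\tag{5}$$

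where the lower bound comes from the trace. Lemma 7(a) also gives

$$0\preceq A^{1/2}(I-P_2(t))A^{1/2}\preceq\big(1+2K^2(2/\kappa)^{2t-2}\big)I.\tag{6}$$

Together with (2), these prove the bound on $\|B_3\|$.

*The third vector.* We have $\tau_3(1)=\|E_3(1)A^{1/2}g_3\|/h_3(1)$, and the range of $E_3(1)$ is close to $V$. So (4), (5) and Lemma 7(b) give $\log\tau_3(1)=H+O(L)$.

If $t\ge2$ and $\tau_3(t-1)\ge K$, then $\|\rho_3(t)\|\le\kappa=o(\kappa\tau_3(t-1))$. Also, $A$ acts on $F_2(t-1)$ as $\kappa(I+o(1))$. By (2) and (5),

$$p_3(t)=-\frac{\kappa\xi_t^2}{r_3(t)}\Big(p_3(t-1)+o\big(\tau_3(t-1)\big)\Big).\tag{7}$$

Put $\alpha'=-\log(1-\alpha)$. By (4) and Lemma 7(b), $\log(\kappa\xi_t^2/r_3(t))=H-2\alpha't+O(L)$. Let $t_0+1$ be the first round with $\tau_3<K$. Summing gives

$$\log\tau_3(t)=t\big(H-\alpha't+O(L)\big)\qquad(t\le t_0+1).$$

Thus $t_0$ is finite and $\alpha't_0=H+O(L)$.

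Equation (7) at $t_0+1$ gives $\tau_3(t_0)\le e^{H+O(L)}$, which proves (c). For $t\le t_0$, both $z_3$ and $w_3$ are within $o(1)$ of $p_3/\tau_3$, and hence of $V$. This proves (a), and with (7) it proves (b). Finally, the quantities in (d) are $O(\alpha\sin\varphi_t)$, which for $t\ge t_0-1$ is at most $\kappa^{-1/2}e^{-H/2+O(L)}$. ∎

**Proof of Theorem 5(a).** Take $A'=I_{k-2}$, take $K$ to be a large constant depending on $k$, and set $\alpha=K^{C_1/2}/\sqrt\kappa$. Apply Lemma 10(a). ∎

### D.2 The Hard Instance

For part (b), let $k$ be large and set

$$d=k,\quad n=\lfloor k/4\rfloor,\quad K=k^8,\quad\alpha=K^{-C_1},\quad\kappa=\alpha^{-3},$$

$$\Lambda=\tfrac1{50}\sqrt{k\log k},\quad\gamma=e^{-\Lambda},\quad T=1/\gamma,\quad A'=I_n\oplus(1-\gamma)I_n\oplus\tfrac12I_{k-2n-2}.$$

The condition number of $A$ is $2\kappa=k^{O(1)}$, and $k^8\le t_0\le k^{O(1)}$. Every fixed positive power of $\gamma$ is eventually smaller than every fixed power of $1/k$. Write

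$$\psi_i(t)=\sin\angle\big(w_i(t),w_{i+1}(t)\big),\qquad D_i(t)=-\log\psi_i(t).$$

**Lemma 11 (Merging).** *With probability $1-o(1)$, $\tan\angle(w_i(t),w_3(t))\le\alpha^t$ for all $i>3$ and $1\le t\le t_0$. In particular, $D_i(t_0)\ge t_0\log k$ for $i\ge3$.*

*Proof.* With probability $1-o(1)$, Lemma 10 holds and $|w_3(1)^\top w_i(0)|\ge1/K$ for all $i>3$.

We induct on $t$, and write $w=w_3(t)$. By the event above, or by Lemma 10(b) if $t\ge2$, we can choose $x_i=\pm w_i(t-1)$ with $w^\top x_i\ge1/K$. Since $B_3(t)w_3(t-1)$ is parallel to $w$, the part of $B_3(t)x_i$ orthogonal to $w$ has norm at most $\|B_3(t)\|\alpha^{t-1}$.

Let $\chi_i=\max_{3\le l\le i}\tan\angle(w_l(t),w)$, and orient each $w_l(t)$ toward $w$. If $\chi_{i-1}\le1/K$, then $w_l^\top x_i\ge0$ for $3\le l<i$. The vector $S=\sum_{3\le l<i}\nu_l(w_l^\top x_i)w_l$ then has $\tan\angle(S,w)\le\chi_{i-1}$ and $w^\top S\ge\kappa/(2K)$. Since $B_ix_i=B_3x_i-S$,

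$$\chi_i\le\frac{\chi_{i-1}+14K^2\alpha^{t+1}}{1-14K^2\alpha^2}.$$

Starting from $\chi_3=0$, this gives $\chi_i\le28kK^2\alpha^{t+1}\le\alpha^t$ for all $i$. ∎

### D.3 Dynamics of Merged Vectors

Fix a *leader* $m$ and a round $t$, and put

$$a=\|B_m(t)w_m(t-1)\|,\qquad b=\nu_m(t)\,w_m(t)^\top w_m(t-1).$$

If all later vectors were exactly equal to the leader, vector $m+j$ would be mapped to $(a-jb)w_m(t)$. We first show that this factor is not too small. The argument is an elementary instance of polynomial anti-concentration (compare Carbery and Wright, 2001).

**Lemma 12.** *With probability $1-o(1)$, for all $3\le m\le n$, $1\le t\le T$ and $1\le j\le k$,*

$$|a-jb|\ge\frac{\gamma^{11}}{\|y_m(t)\|^3\,\|y_m(t-1)\|},\qquad\psi_m(t)\,\|y_{m+1}(t)\|\le\gamma^{-3}\|y_m(t)\|.$$

*Proof.* Condition on $g_1,\dots,g_{m-1}$. This fixes $\Pi(t)=B_m(t)\cdots B_m(1)$. Write $y=\Pi(t)g_m$ and $y^-=\Pi(t-1)g_m$. Then

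$$f(g_m):=(a-jb)\|y\|^3\|y^-\|=\|y\|^4-j\,(y^\top Ay)(y^\top y^-)$$

is a homogeneous quartic in $g_m$.

Let $\lambda=1-\gamma$. Since $m-1<n$, there are unit eigenvectors $e,e'$ of $A$, with eigenvalues $1,\lambda$, orthogonal to $g_1,\dots,g_{m-1}$. By Theorem 2 they are orthogonal to $w_1,\dots,w_{m-1}$ in every round, so $B_m$ acts on them as $A$ does. The vector $g^*=e+\lambda^{1-t}e'$ has norm at most $3$, and

$$f(g^*)=(1+\lambda^2)^2-j(1+\lambda^3)(1+\lambda)\le-\lambda\gamma^2.$$

As a polynomial in the coordinate of $g_m$ along $g^*$, $f$ therefore has leading coefficient of modulus at least $\gamma^2/100$. Given the other coordinates, this standard Gaussian coordinate is within $\gamma^2$ of one of the four complex roots with probability at most $4\gamma^2$. Otherwise $|f|\ge\gamma^{10}/100\ge\gamma^{11}$.

For the second bound, induction on $t$ shows that $y_{m+1}(t)-\Pi(t)g_{m+1}$ is parallel to $y_m(t)$. The left side is thus at most $\sqrt K\,\|\Pi(t)\|$ on $\mathcal E$. On the other hand, $\|y_m(t)\|\ge\gamma^2\|\Pi(t)\|$ except with probability $\gamma^2$.

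A union bound over $m,j,t$ costs $O(k^2\gamma)=o(1)$. ∎

From now on the argument is deterministic. Fix $\eta=1/(32k\sqrt\kappa)$.

Every round $t\ge t_0$ is $(\eta,n)$-regular. For $i\le2$ this follows from Lemma 10(d). For $3\le i\le n$, Lemma 7(a) bounds the residual by $\gamma+\kappa K^22^{2-t}$. By Lemmas 9(b) and 10(d), vector 2 is aligned in all these rounds.

Let $3\le m\le n$ and $t>t_0$, and suppose vectors $1,\dots,m-1$ are aligned in round $t$. Lemma 9(b), (2) and (6) give

$$\tau_m(t)\le4\eta^3+\tfrac14\tau_m(t-1),\qquad-\tfrac1kI\preceq B_m(t)\preceq(1+\tfrac1k)I.\tag{8}$$

By (1) and Lemma 7(b), we also have, in every round,

$$\|y_m(t)\|\le\gamma^{-1/4}\max\{1,\tau_m(t)\}.\tag{9}$$

**Lemma 13.** *Let $3\le m\le n$, $t>t_0$ and $0<\zeta\le1$. Suppose that $|a-jb|\ge\zeta$ for $1\le j\le k$, and that $\psi_i(t-1)\le\zeta^2\gamma$ for all $i\ge m$.*

*(a) For all $i\ge m$, $\psi_i(t)\le\psi_i(t-1)/(\zeta\gamma)$.*

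*(b) If vectors $1,\dots,m$ are aligned in rounds $t-1$ and $t$, then for $j\ge1$,*

$$D_{m+j}(t)\ge D_{m+j}(t-1)+\log\max\{1,j-1\}-O(1/k).$$

*Proof.* Write $B_i=B_i(t)$ and $a_i=\|B_iw_i(t-1)\|$. Since $B_{i+1}-B_i$ has range spanned by $w_i(t)$,

$$a_ia_{i+1}\psi_i(t)=\|B_iw_i(t-1)\wedge B_iw_{i+1}(t-1)\|.$$

With $\sigma_1,\sigma_2$ denoting the two largest singular values, it follows that

$$\frac{\psi_i(t)}{\psi_i(t-1)}\le\min\Big\{\frac{\sigma_1(B_i)}{a_{i+1}},\ \frac{\sigma_1(B_i)\sigma_2(B_i)}{a_ia_{i+1}}\Big\}.\tag{10}$$

We claim that for $j\ge1$,

$$\|B_{m+j}-(B_m-j\nu_mw_mw_m^\top)\|\le\zeta\sqrt\gamma,\qquad\big|a_{m+j}-|a-jb|\big|\le\zeta\sqrt\gamma.\tag{11}$$

If this holds for all smaller $j$, then $a_{m+1},\dots,a_{m+j-1}\ge\zeta/2$. By (10), each of $w_m(t),\dots,w_{m+j-1}(t)$ is within $k^{O(1)}\zeta\gamma$ of $\pm w_m(t)$. By hypothesis, $w_{m+j}(t-1)$ is within $O(k\zeta\gamma)$ of $\pm w_m(t-1)$. Both errors in (11) are therefore at most $k^{O(1)}\zeta\gamma$. This proves the claim, and (a) follows from (10).

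In case (b), (1) and Lemma 9 give $\|y_m(t)-y_m(t-1)\|=O(\eta)\|y_m(t-1)\|$ and $\nu_m=1+O(\eta)$. Hence $a$ and $b$ are both $1+O(1/k)$. By (8) and (11), up to factors $1+O(1/k)$,

$$\sigma_1(B_{m+j})\le j,\qquad\sigma_2(B_{m+j})\le1,\qquad a_{m+j}=j-1\ \text{ for }j\ge2.$$

Use the first bound in (10) for $j=1$ and the second for $j\ge2$. ∎

### D.4 Release, One Vector at a Time

**Proof of Theorem 5(b).** Put $s_l=t_0$ for $l\le3$. For $3\le m<n$, let $s_{m+1}$ be the first round after $s_m$ with $\psi_m>\gamma^{30}$. Put $s_l=s_n$ for $l>n$. *Stage $m$* consists of the rounds $s_m<t\le s_{m+1}$, and $m(t)$ denotes the stage of round $t$. Define

$$\Sigma_i(t)=t_0\log k+\sum_{t_0<t'\le t}\log\max\{1,\ i-m(t')-1\}\ \ge\ k^8.$$

We prove two statements by induction over the rounds $t_0\le t\le\min\{T,s_n\}$.

- **(I)** If $t=s_m$ with $3\le m\le n$, then vectors $1,\dots,m-1$ are aligned in all rounds from $t$ on, and $\tau_m(t)\le\gamma^{-34}$.
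- **(II)** If $3\le i<k$ and $t\le s_i$, then $D_i(t)\ge\Sigma_i(t)/2$.

Both hold at $t_0$ by Lemmas 10 and 11. Consider stage $m$, and let $R=\lceil40\Lambda\rceil$.

*The stage is not too long.* By (I) and (8), $\tau_m$ stays at most $\gamma^{-34}$, and vector $m$ is aligned from round $s_m+R$ on. By Lemma 7(d) and (8), vector $m+1$ is aligned $O(s_m\log k)$ rounds later. Lemma 8 then gives $\psi_m\ge1/2$. Hence

$$s_{m+1}\le Cs_m\log k.\tag{12}$$

*The first $R$ rounds.* By (9) and Lemma 12, we may take $\zeta=\gamma^{151}$ in Lemma 13. As long as every $D_i$ with $i\ge m$ is at least $303\Lambda$, each falls by at most $152\Lambda$ per round. By (II) they all start at $k^8/2$ or above, while $153\Lambda R\le k^2$. So this bound holds throughout these $R$ rounds, and the stage does not end during them.

*The remaining rounds.* The leader is now aligned, so (9) and Lemma 12 allow $\zeta=\gamma^{12}$. The hypothesis $\psi_i(t-1)\le\gamma^{25}$ holds for $i=m$ by the definition of the stage, and for $i>m$ by (II). Thus $D_m$ falls by at most $13\Lambda$ per round, and Lemma 13(b) applies to every $i>m$.

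*Verification of (II).* Summing these changes over all rounds so far gives, for $i>m$,

$$D_i(t)\ge\Sigma_i(t)-k^3-O(t/k).$$

We have $\Sigma_i(t)\ge k^8$. Also $\Sigma_i(t)\ge\min\{t,s_{i-2}\}\log2$, which is $\Omega(t/\log^2k)$ by (12). The two error terms therefore total at most $\Sigma_i(t)/2$.

*Verification of (I).* At $t=s_{m+1}$ we have $\psi_m>\gamma^{30}$ and $\|y_m\|\le\gamma^{-1/4}$. Lemmas 12 and 7(d) give $\tau_{m+1}\le K^2\gamma^{-33.25}\le\gamma^{-34}$. This completes the induction.

*Growth of the stages.* Suppose for contradiction that $s_n\le T$. Let $J=\lceil k^{1/4}\rceil$. Every round up to $s_{m-J}$ contributes at least $\log J$ to $\Sigma_m$, so (II) gives $D_m(s_m)\ge\frac18s_{m-J}\log k$.

During stage $m$, $D_m$ must fall below $30\Lambda$. It loses at most $k^2$ in the first $R$ rounds and at most $13\Lambda$ per round afterwards. Therefore

$$s_{m+1}-s_m\ge\frac{D_m(s_m)}{25\Lambda}\ge\theta\,s_{m-J},\qquad\theta=\frac{\log k}{200\Lambda}.$$

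It follows that $s_{m+2J}\ge(1+J\theta)s_m$ for $3\le m\le n-2J$. Since $J\theta\to0$ and $k\log k=2500\Lambda^2$,

$$\log s_n\ge\Big\lfloor\frac{n-3}{2J}\Big\rfloor\log(1+J\theta)\ge\frac{k\theta}9=\frac{2500}{1800}\,\Lambda>\log T,$$

a contradiction.

Every round $t_0<t\le T$ thus lies in a stage $m<n$. In such a round $\psi_i(t)\le\gamma^{17}$ for all $i\ge m$, so each of $w_m,\dots,w_k$ is within $O(k\gamma^{17})$ of $\pm w_m$. By Lemma 7(a), $w_m$ has mass $o(1)$ on the eigenvalue $1/2$. Hence $\nu_k(t)\ge1-o(1)$, whereas $\lambda_k=1/2$. The rounds $t\le t_0$ are covered by Lemmas 10(a) and 11. ∎
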